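\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\VC}{\mathrm{VC}}

\title{On-Demand Sampling without Online Learning:\\
The Sample Complexity of Stochastic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
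\maketitle

\begin{abstract}
Multi-distribution learning asks for one model with small worst-case risk over $n$ data sources and a class of loss functions.
It is a zero-sum game between a learner and an auditor whose payoffs are seen only through samples.
Existing bounds for general games of this kind pay for online learning, for the number of losses, or for uniform convergence over all pairs of actions.
We show that none of these costs is necessary.
Let $d_\cH$ and $d_\cL$ be the VC dimensions that the two players face when the opponent is held fixed.
With one source, $O(\eps^{-2}(d_\cH+d_\cL+\log(1/\delta)))$ samples suffice to find an equilibrium, and this is optimal.
The bound holds even though the empirical equilibrium can fail at arbitrarily large sample sizes when both dimensions equal one.
With $n$ sources, on-demand sampling finds an $\eps$-optimal model from $O(\eps^{-2}(d_\cH\log 2n+nd_\cL+n\log(2n/\delta)))$ samples.
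Lower bounds for every classification game show that the two dimensions determine, up to logarithms, the cost of solving and evaluating its subproblems.
The upper bounds extend to arbitrary bounded losses through Rademacher complexity.
Our algorithm averages empirical minimax solutions over all splits of the data, which lets the analysis hold each player fixed in turn.
\end{abstract}

\section{Introduction}

A robust or fair model must perform well on several populations and under many criteria.
The criteria may be indexed by subgroups, by transformations of the input, or by competing models, and there are often far too many to list.
Haghtalab, Jordan, and Zhao~\cite{HJZ22} formulated this task as \emph{multi-distribution learning}: given $n$ distributions that can be sampled on demand, a hypothesis class $\cH$, and a loss class $\cL$, minimize the largest expected loss.
They cast it as a zero-sum game in which a learner picks a hypothesis and an auditor picks a distribution and a loss.
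They also identified the sample complexity of such games as the question behind collaborative, federated, and group robust learning.

Their answer was that the complexities of the two players \emph{add}.
The complexities in their bound are, however, those of adversarial online learning.
The learner pays its regret bound, such as the Littlestone dimension of $\cH$, and the auditor pays $\log|\cL|$ per source.
As they observe, it is surprising that online quantities should govern a problem with i.i.d.\ data.
Peng~\cite{Peng24} and Zhang et al.~\cite{ZZCDL24} later showed that for a single loss, the learner's term can be replaced by the VC dimension.
This leaves the general question.
\begin{quote}
\emph{If each player can learn from few samples against a fixed opponent, can the game be solved from few samples?}
\end{quote}

Neither standard method gives an answer.
No-regret dynamics need online learnability, which fails already for thresholds.
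Solving the empirical game relies on uniform convergence over \emph{pairs} of actions, which can fail completely when each player faces VC dimension one (Proposition~\ref{prop:erm}).
The obstacle is that each player's action depends on the data, so neither player faces a fixed opponent.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}p{3cm}lcp{4.7cm}@{}}
\toprule
Problem & Sample Complexity & Result & Closest Earlier Result\\
\midrule
Equilibria, $n=1$ & $\Theta(\eps^{-2}(d_\cH+d_\cL+\log\frac1\delta))$ & \ref{thm:game}, \ref{thm:lower} & Sum of online complexities~\cite{HJZ22}, or joint VC dimension~\cite{MSA24}\\
Many losses, UB & $O(\eps^{-2}(d_\cH\log 2n+nd_\cL+n\log\frac{2n}\delta))$ & \ref{thm:main} & Bounds that grow with $|\cL|$~\cite{HJZ22,ZZCDL24}\\
Many losses, LB & $\Omega(\eps^{-2}(d_\cH+nd_\cL/\log(2+d_\cL)))$ & \ref{thm:lower} & Single loss~\cite{HJZ22}\\
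Minimax regret, LB & $\Omega(\eps^{-2}nd/\log d)$ & \ref{cor:regret} & A factor $n$ under Massart noise~\cite{HSJ26}\\
\bottomrule
\end{tabular}
\caption{\small Upper bounds (UB) and lower bounds (LB). The lower bounds hold for small enough $\eps$. In rows 1 and 3 they apply to the subproblems of every classification game, and row 3 also asks for an estimate of the optimal value. Row 4 applies to every binary class of large enough VC dimension $d$.}
\label{tab:summary}
\end{table}

We answer the question affirmatively, with additive sample complexity.
Table~\ref{tab:summary} lists the results.
\begin{itemize}
\item[-] \emph{Stochastic zero-sum games.}
Theorem~\ref{thm:game} finds an equilibrium using, up to constants, the samples that the two players would need against fixed opponents.
For classification games this is tight up to a constant factor.
It is the analogue for games of the VC characterization of agnostic learning, although learnability is no longer equivalent to uniform convergence.

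\item[-] \emph{Multi-distribution learning with any loss class.}
Theorem~\ref{thm:main} pays the learner's statistical complexity $O(\log 2n)$ times and the auditor's once per source.
It does not depend on $|\cH|$, on $|\cL|$, or on any online or joint complexity.
Theorem~\ref{thm:lower} shows that both terms are needed, up to logarithms, in every classification game.

\item[-] \emph{Consequences.}
We remove the joint VC dimension from learning under input transformations (Corollary~\ref{cor:transform}).
We solve games with discontinuous payoffs at a rate independent of the number of actions (Corollary~\ref{cor:bv}).
We also show that for minimax regret, on-demand sampling saves only logarithmic factors, whatever the binary class (Corollary~\ref{cor:regret}).
\end{itemize}

The main idea is to split the data in half in every possible way, solve the empirical game on one half, and average the solutions.
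For a fixed split, the learner's action is independent of the other half, so only the auditor's complexity matters.
For a fixed dataset, the worst loss for the \emph{average} is independent of the split, so only the learner's complexity matters.
With several sources, the same argument shows that the sources on which the average does badly hold little of the data.
It is therefore cheap to sample more from exactly those sources.

\subsection{Related Work}

\paragraph{Multi-distribution learning.}
Blum et al.~\cite{BHPQ17} introduced on-demand sampling for collaborative learning, and \cite{CZZ18,NZ18} improved their bounds with multiplicative weights.
Theorem~4.1 of~\cite{HJZ22} handles several losses with $O(\eps^{-2}(\gamma+n\log(n|\cL|/\delta)))$ samples, where the learner has regret $\sqrt{\gamma T}$ on a domain of bounded diameter.
For one loss and VC dimension $d$, Awasthi et al.~\cite{AHZ23} conjectured the rate $O(\eps^{-2}(d\log n+n\log(n/\delta)))$.
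Peng~\cite{Peng24} reached it up to a subpolynomial factor, and Zhang et al.~\cite{ZZCDL24} up to polylogarithmic factors.
The latter is the closest work to ours, and it also treats Rademacher classes and finitely many losses.
We borrow its idea of a growing pool of reused samples, but need no analysis of the trajectory of Hedge.
The single-loss case of Theorem~\ref{thm:main} has the conjectured rate.

\paragraph{Many objectives.}
Large loss classes arise in multicalibration~\cite{HJZ23} and in learning under transformations, where Montasser, Shao, and Abbe~\cite{MSA24} give bounds in terms of the VC dimension of the composed class.
They also arise in minimax regret~\cite{AZ22}.
Hanashiro, Shetty, and Jaillet~\cite{HSJ26} show that competing with each source's Bayes error under Massart noise incurs a multiplicative cost in $n$.
Like theirs, our regret lower bound reduces from a testing problem.

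\paragraph{Generalization in saddle-point problems.}
Convex-concave games have been analyzed through stochastic approximation~\cite{NJLS09} and stability~\cite{ZHWZ21}.
That literature distinguishes a weak guarantee, in which the opponent is chosen before the sample, from a strong guarantee, in which the opponent sees the output~\cite{BGM23}.
Our guarantees are strong, and they assume no convexity or continuity.

\paragraph{Resampling and other tools.}
Averaging over subsamples is known as subagging~\cite{Bre96,BY02}.
Using Jensen's inequality to compare an average over splits with a single holdout set goes back at least to Blum, Kalai, and Langford~\cite{BKL99}.
To our knowledge, it has not been observed before that this average decouples the two players of a game.
We reuse validation data in the manner of the sparse validation of Dwork et al.~\cite{DFHPRR15}.
Our lower bounds use the moment-matching method of~\cite{LNS99,CL11}.

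\section{Preliminaries}

We write $[a]_+=\max\{a,0\}$ and $\Delta(A)$ for the set of distributions on $A$.
The symbol $\sigma$ denotes a vector of independent uniform signs.
All action sets are finite.
This only avoids questions of measurability and attainment, and our upper bounds do not depend on their sizes.

\subsection{Multi-Distribution Learning with Many Losses}

A problem consists of a hypothesis class $\cH$, a class $\cL$ of losses $\ell:\cH\times\cZ\to[0,1]$, and unknown distributions $D_1,\dots,D_n$ on $\cZ$.
Source $i$ is audited with a known nonempty set $\cL_i\subseteq\cL$; the model of~\cite{HJZ22} has $\cL_i=\cL$.
For $\pi\in\Delta(\cH)$, put $\ell(\pi,z)=\E_{h\sim\pi}\ell(h,z)$ and
\[
R_i(\pi,\ell)=\E_{z\sim D_i}\ell(\pi,z),\qquad
r_i(\pi)=\max_{\ell\in\cL_i}R_i(\pi,\ell),\qquad
\OPT=\min_{\pi\in\Delta(\cH)}\max_{i\in[n]}r_i(\pi).
\]
We call $\pi$ \emph{$\eps$-optimal} if $\max_i r_i(\pi)\le\OPT+\eps$.
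This benchmark is at least as demanding as the best single hypothesis.
For a sample $S$, let $\hat R_S(\pi,\ell)$ be the average of $\ell(\pi,z)$ over $S$, and let $\hat r_i(\pi;S)=\max_{\ell\in\cL_i}\hat R_S(\pi,\ell)$.

An algorithm chooses adaptively which source to sample next, and its sample complexity is the total number of draws.
When $n=1$ and $\cL_1=\cL$, the problem is an arbitrary zero-sum game with sampled payoffs.
A pair $(\pi,q)\in\Delta(\cH)\times\Delta(\cL)$ is then an \emph{$\eps$-equilibrium} if
$\max_\ell R_1(\pi,\ell)-\min_h\E_{\ell\sim q}R_1(h,\ell)\le\eps$.

\subsection{The Complexity of Each Player}

We measure each player's complexity with the opponent held fixed.
A fixed learner is one hypothesis.
A fixed auditor is one loss for each source.

\begin{definition}\label{def:complexity}
For $M\ge1$, let
\[
\Rad_\cH(M)=\sup_{z_{1:M},\,\ell_{1:M}}\E_\sigma\max_{h\in\cH}\sum_{k=1}^M\sigma_k\ell_k(h,z_k),
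\qquad
\Rad_\cL(M)=\sup_{z_{1:M},\,h}\E_\sigma\max_{\ell\in\cL}\sum_{k=1}^M\sigma_k\ell(h,z_k),
\]
where $\ell_1,\dots,\ell_M\in\cL$ take at most $n$ distinct values.
Let $m_\cH(\eps)$ be the least positive integer $m$ such that $\Rad_\cH(M)\le\eps M$ for all $M\ge m$.
Define $m_\cL(\eps)$ in the same way from $\Rad_\cL$.
\end{definition}

Appending a term cannot decrease either expectation, by Jensen's inequality.
Hence
\begin{equation}\label{eq:rad}
\Rad_\cH(M)\le\eps\,(M+m_\cH(\eps))\qquad\text{for every }M.
\end{equation}

For $\{0,1\}$-valued losses there are corresponding dimensions.
Let $d_\cH$ be the largest size of a set of pairs $(\ell,z)$ that involves at most $n$ distinct losses and is shattered by $\cH$.
Let $d_\cL=\max_h\VC(\{\ell(h,\cdot):\ell\in\cL\})$.
For $n=1$, the two definitions are symmetric.
A subset of $\{0,1\}^M$ with VC dimension $d$ has Rademacher sum $O(\sqrt{dM})$ by chaining~\cite[Chapter~3]{DL01}.
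Therefore
\begin{equation}\label{eq:vc}
m_\cH(\eps)=O(1+d_\cH/\eps^2),\qquad m_\cL(\eps)=O(1+d_\cL/\eps^2).
\end{equation}

\subsection{Technical Background}

The following standard fact says that a \emph{fixed} hypothesis is cheap to audit.

\begin{fact}\label{fact:audit}
Fix $i$ and $\pi\in\Delta(\cH)$, and let $S\sim D_i^M$ with $M\ge m_\cL(\eps)$.
Let $Y$ be either $\max_{\ell\in\cL_i}(R_i-\hat R_S)(\pi,\ell)$ or $\max_{\ell\in\cL_i}(\hat R_S-R_i)(\pi,\ell)$.
Then
\[
\text{\rm(a)}\ \ \Pr(Y>3\eps+s)\le e^{-2M(\eps+s)^2}\ \text{ for all }s\ge0,
\qquad
\text{\rm(b)}\ \ \E\exp\big(8\eps M[Y-3\eps]_+\big)\le2.
\]
\end{fact}
\begin{proof}
If $\pi$ is a point mass, symmetrization gives $\E Y\le2\Rad_\cL(M)/M\le2\eps$.
The same bound holds for every $\pi$, because $Y$ is convex in $\pi$.
Changing one datapoint changes $Y$ by at most $1/M$.
The bounded differences inequality therefore gives $\E e^{\lambda(Y-2\eps)}\le e^{\lambda^2/(8M)}$ for $\lambda\ge0$.
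Optimizing over $\lambda$ gives (a).
Taking $\lambda=8\eps M$ gives $\E e^{\lambda(Y-3\eps)}\le1$, and (b) follows from $e^{[a]_+}\le1+e^a$.
\end{proof}

\section{Overview of the Approach}

The approach has two steps.
This section gives an estimator for a dataset of prescribed size.
Section~\ref{sec:mdl} chooses the size for each source adaptively.

\subsection{Failure of the Empirical Game}

Small dimensions do not make the empirical game reliable.

\begin{proposition}\label{prop:erm}
For every $N$, there is a problem with $n=1$, $d_\cH\le1$, $d_\cL\le1$, and $\OPT\le0.01$ that has the following property.
With probability at least $0.99$ over $S\sim D_1^N$, the minimizer of $\hat r_1(\cdot\,;S)$ over $\Delta(\cH)$ is unique and has worst-case risk at least $0.99$.
\end{proposition}
\begin{proof}
Let $D_1$ be uniform on $\cZ=[100N^2]$.
Index both the hypotheses and the losses by the $N$-element subsets of $\cZ$, and set $\ell_B(A,z)=\one[A=B\text{ and }z\notin A]$.
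As functions of $(B,z)$, distinct hypotheses have disjoint supports, so $d_\cH\le1$.
Against a fixed hypothesis the losses give only two functions, so $d_\cL\le1$.
The uniform mixture shows that $\OPT\le1/|\cH|\le0.01$.

With probability at least $0.99$, the sample has no repeated point.
In that case $\hat r_1(\pi;S)=\max_B\pi(B)|S\setminus B|/N$, which is zero exactly when $\pi$ is the point mass on $S$.
The loss $\ell_S$ gives this hypothesis risk $1-1/(100N)$.
\end{proof}

\subsection{Averaging over Splits}

For each source $i$, fix an infinite sequence of pairs $(z_{ik}^{+1},z_{ik}^{-1})_{k\ge1}$.
All entries are independent, and those of source $i$ have distribution $D_i$.
Given sizes $N=(N_1,\dots,N_n)$, Algorithm~\ref{alg:split} reads the first $N_i$ pairs of source $i$.

\begin{algorithm}[h]
\caption{Averaging Empirical Minimax Solutions over Splits.}
\label{alg:split}
\begin{algorithmic}
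\STATE \textbf{Input:} Sizes $N=(N_1,\dots,N_n)$.
\FOR{each sign vector $\sigma=(\sigma_{ik})_{i\le n,\,k\le N_i}$}
\STATE Let $S_i^\sigma=(z_{ik}^{\sigma_{ik}})_{k\le N_i}$ be the training half of source $i$.
\STATE Let $\pi^\sigma$ minimize $\max_i\hat r_i(\pi;S_i^\sigma)$ over $\Delta(\cH)$, and let $v^\sigma$ be the minimum.
\STATE Break ties by a fixed rule that sees only $S_1^\sigma,\dots,S_n^\sigma$, such as least Euclidean norm.
\ENDFOR
\STATE \textbf{Return:} $\pi_N=\E_\sigma\pi^\sigma$ and $v_N=\E_\sigma v^\sigma$.
\end{algorithmic}
\end{algorithm}

The next lemma is the core of the paper.
It bounds the excess of the true risks over the training value, with each source weighted by its sample size.
The bound does not grow with the sample sizes.

\begin{lemma}\label{lem:key}
Fix sizes $N_i\ge m_\cL(\eps)$ and $u>0$.
With probability at least $1-e^{-u}$,
\[
\sum_{i=1}^nN_i\,\big[r_i(\pi_N)-v_N-5\eps\big]_+\ \le\ 2\eps\,m_\cH(\eps)+\frac{n+u}{8\eps}.
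\]
\end{lemma}
\begin{proof}
Let $\ell_i\in\cL_i$ attain $r_i(\pi_N)$.
This loss depends on the entire dataset, but it does not depend on the split $\sigma$.
The held-out half of source $i$ is $S_i^{-\sigma}$.
Define
\[
A_i^\sigma=\max_{\ell\in\cL_i}\big(R_i-\hat R_{S_i^{-\sigma}}\big)(\pi^\sigma,\ell),\qquad
A_i=\E_\sigma A_i^\sigma,\qquad
G_i=\E_\sigma\big(\hat R_{S_i^{-\sigma}}-\hat R_{S_i^{\sigma}}\big)(\pi^\sigma,\ell_i).
\]
We have $r_i(\pi_N)=\E_\sigma R_i(\pi^\sigma,\ell_i)$ and $\hat R_{S_i^\sigma}(\pi^\sigma,\ell_i)\le v^\sigma$.
Hence
\begin{equation}\label{eq:decomp}
r_i(\pi_N)\le v_N+G_i+A_i.
\end{equation}

\emph{Holding the auditor fixed.}
Fix the dataset, and with it $\ell_1,\dots,\ell_n$.
For nonempty $I\subseteq[n]$, write $N_I=\sum_{i\in I}N_i$.
Then
\[
\sum_{i\in I}N_iG_i
=\E_\sigma\sum_{i\in I}\sum_{k\le N_i}\sigma_{ik}\,\ell_i(\pi^\sigma,z_{ik}^{-1})
+\E_\sigma\sum_{i\in I}\sum_{k\le N_i}(-\sigma_{ik})\,\ell_i(\pi^\sigma,z_{ik}^{+1}).
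\]
Each double sum is linear in $\pi^\sigma$, so it is at most its maximum over $h\in\cH$.
At most $n$ distinct losses appear, so each expectation is at most $\Rad_\cH(N_I)$.
Take $I=\{i:G_i>2\eps\}$ and apply~\eqref{eq:rad}.
For every dataset, we obtain
\begin{equation}\label{eq:G}
\sum_iN_i[G_i-2\eps]_+\le2\eps\,m_\cH(\eps).
\end{equation}

\emph{Holding the learner fixed.}
Now fix $\sigma$ and condition on the training halves, which determine $\pi^\sigma$.
The held-out halves remain independent, with distributions $D_i^{N_i}$.
Let $\Phi(a)=\exp(8\eps\sum_iN_i[a_i-3\eps]_+)$.
Fact~\ref{fact:audit}(b) gives $\E\,\Phi(A_1^\sigma,\dots,A_n^\sigma)\le2^n$.
Since $\Phi$ is convex,
\[
\E\,\Phi(A_1,\dots,A_n)\le\E_\sigma\E\,\Phi(A_1^\sigma,\dots,A_n^\sigma)\le2^n.
\]
By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:A}
\sum_iN_i[A_i-3\eps]_+\le\frac{n+u}{8\eps}.
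\end{equation}
By~\eqref{eq:decomp}, $[r_i(\pi_N)-v_N-5\eps]_+\le[G_i-2\eps]_++[A_i-3\eps]_+$.
Adding~\eqref{eq:G} and~\eqref{eq:A} proves the lemma.
\end{proof}

It remains to compare the training value with $\OPT$.
This involves only one fixed hypothesis, so it does not cost any of the learner's complexity.

\begin{lemma}\label{lem:value}
Let $N_0\ge\max\{m_\cL(\eps),\eps^{-2}\}$ be an integer.
With probability at least $1-2ne^{-2\eps^2N_0}$, we have $v_N\le\OPT+4\eps$ simultaneously for all $N$ with entries in $\{2^jN_0:j\ge0\}$.
\end{lemma}
\begin{proof}
Let $\pi^*$ attain $\OPT$.
When source $i$ has size $M=2^jN_0$, put
$C_{ij}^\sigma=\max_{\ell\in\cL_i}(\hat R_{S_i^\sigma}-R_i)(\pi^*,\ell)$ and $X_{ij}=\E_\sigma[C_{ij}^\sigma-3\eps]_+$.
These quantities do not depend on the sizes of the other sources.
Comparing $\pi^\sigma$ with $\pi^*$ shows that, for every $N$ as in the statement,
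\[
v_N\le\E_\sigma\max_i\hat r_i(\pi^*;S_i^\sigma)\le\OPT+3\eps+\sum_{i=1}^n\sum_{j\ge0}X_{ij}.
\]
By Fact~\ref{fact:audit}(a) and $\eps^2M\ge1$,
\[
\E X_{ij}\le\int_0^\infty e^{-2M(\eps+s)^2}\,ds\le\frac{e^{-2\eps^2M}}{4\eps M}\le\eps\,e^{-2\eps^2M}.
\]
The double sum therefore has expectation at most $2n\eps e^{-2\eps^2N_0}$.
Markov's inequality at level $\eps$ finishes the proof.
\end{proof}

\subsection{Equilibria of Stochastic Zero-Sum Games}

For one source, the two lemmas already solve the problem.

\begin{theorem}\label{thm:game}
Let $n=1$, let $\eps,\delta\in(0,1)$, and put $N_0=\max\{m_\cH(\eps),m_\cL(\eps),\lceil\eps^{-2}\ln(8/\delta)\rceil\}$.
From $2N_0$ samples, one can find a $24\eps$-equilibrium with probability at least $1-\delta$.
In particular, for $\{0,1\}$-valued payoffs, $O(\eps^{-2}(d_\cH+d_\cL+\log(2/\delta)))$ samples suffice for an $\eps$-equilibrium.
\end{theorem}
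\begin{proof}
Run Algorithm~\ref{alg:split} with size $N_0$.
Apply Lemma~\ref{lem:key} with $u=\ln(4/\delta)$, together with Lemma~\ref{lem:value}.
With probability at least $1-\delta/2$,
\[
r_1(\pi_N)\le v_N+7\eps+\frac{1+\ln(4/\delta)}{8\eps N_0}\le\OPT+12\eps.
\]
Now exchange the players and replace each payoff by one minus itself.
This exchanges $m_\cH$ and $m_\cL$, and by the minimax theorem the new game has value $1-\OPT$.
Running the algorithm on the new game gives, with probability at least $1-\delta/2$, a mixture $q$ with $\min_h\E_{\ell\sim q}R_1(h,\ell)\ge\OPT-12\eps$.
A union bound proves the first claim, and~\eqref{eq:vc} gives the second.
\end{proof}

\section{Multi-Distribution Learning}\label{sec:mdl}

With $n$ sources, we cannot afford $m_\cH(\eps)$ samples from each.
Algorithm~\ref{alg:main} starts with a small dataset from every source and keeps a running total of each source's observed excess risk.
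When that total reaches one, it doubles the source's dataset.
Lemma~\ref{lem:key} limits the overall growth of the data.
No source can then be doubled many times, so every source has small excess risk on average over the rounds.

\begin{algorithm}[h]
\caption{On-Demand Sampling with an Arbitrary Loss Class.}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} $J=\lceil2\log_2n\rceil+7$, \ $T=\lceil J/\eps\rceil$, \
$N_0=\big\lceil\max\{m_\cH(\eps)/n,\ m_\cL(\eps),\ \eps^{-2}(2J+\ln(4/\delta))\}\big\rceil$.
\STATE \textbf{Initialize:} Level $j_i=0$ and counter $c_i=0$ for each source $i$.
\STATE Let $V_{i,j}\sim D_i^{N_0}$ be validation sets, independent of each other and of the pairs. Draw data when first used.
\FOR{$t=1,\dots,T$}
\STATE Run Algorithm~\ref{alg:split} with sizes $N_i^{(t)}=2^{j_i}N_0$, obtaining $\pi^{(t)}$ and $v^{(t)}$.
\FOR{each source $i$}
\STATE Add $e_i^{(t)}=[\hat r_i(\pi^{(t)};V_{i,j_i})-v^{(t)}-8\eps]_+$ to $c_i$.
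\STATE If $c_i\ge1$, increase $j_i$ by one and reset $c_i$ to zero.
\ENDFOR
\STATE If some $j_i$ equals $J$, stop and report failure.
\ENDFOR
\STATE \textbf{Return:} $\bar\pi=\frac1T\sum_t\pi^{(t)}$ and $\bar v=\frac1T\sum_tv^{(t)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any multi-distribution learning problem, and let $\eps,\delta\in(0,1)$.
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a $17\eps$-optimal $\bar\pi$ and a value with $|\bar v-\OPT|\le13\eps$, after drawing
\[
O\Big(m_\cH(\eps)\log(2n)+n\,m_\cL(\eps)+\frac{n\log(2n/\delta)}{\eps^2}\Big)
\]
samples.
\end{theorem}

Stopping the algorithm when it exceeds this budget makes the sample bound hold on every run.

\begin{proof}
Write $m_\cH=m_\cH(\eps)$ and $|N|=\sum_iN_i$.
We first establish three events, each of which fails with probability at most $\delta/4$.
We use the inequality $2n^2J^2e^{-2\eps^2N_0}\le\delta/4$, which follows from the choice of $N_0$, from $n^2\le2^J$, and from $2J^2\le e^{2J}$.

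\emph{Event 1: the training values are small.}
By Lemma~\ref{lem:value}, $v^{(t)}\le\OPT+4\eps$ in every round.

\emph{Event 2: Lemma~\ref{lem:key} holds at all sizes.}
For each level vector $(j_1,\dots,j_n)$, apply the lemma with $N_i=2^{j_i}N_0$ and $u=\ln(4/\delta)+\sum_i(j_i+1)$.
The failure probabilities sum to at most $\frac\delta4(\sum_{j\ge0}e^{-j-1})^n\le\frac\delta4$.
Both $n$ and $\sum_i(j_i+1)$ are at most $|N|/N_0$.
So in every round,
\begin{equation}\label{eq:round}
\sum_iN_i^{(t)}\big[r_i(\pi^{(t)})-v^{(t)}-5\eps\big]_+
\le2\eps m_\cH+\frac{2|N^{(t)}|/N_0+\ln(4/\delta)}{8\eps}.
\end{equation}

\emph{Event 3: validation is accurate.}
Fix a source $i$ and a level $j<J$.
Consider a modified run, on the same data, in which source $i$ is never promoted beyond level $j$.
The hypotheses of the modified run are independent of $V_{i,j}$, because this set affects only the decision to promote $i$ out of level $j$.
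They take at most $nJ$ distinct values, because they change only when a level increases.
Moreover, the real run uses the same hypothesis as the modified run in every round in which it reads $V_{i,j}$.
Apply Fact~\ref{fact:audit}(a) in both directions, and take a union bound over these hypotheses and over $(i,j)$.
Except with probability $2n^2J^2e^{-2\eps^2N_0}$, every estimate $\hat r_i(\pi^{(t)};V_{i,j_i})$ is within $3\eps$ of $r_i(\pi^{(t)})$.
Thus
\begin{equation}\label{eq:e}
r_i(\pi^{(t)})-v^{(t)}-11\eps\ \le\ e_i^{(t)}\ \le\ \big[r_i(\pi^{(t)})-v^{(t)}-5\eps\big]_+.
\end{equation}

From now on, assume that all three events hold.

\emph{Sample complexity.}
Let $W=\sum_i2^{j_i}N_0$ at the end of the last executed round.
A promotion of source $i$ increases its size by its current size.
It occurs only after the values $e_i^{(t)}$ at the current level have summed to at least one.
Hence $W\le nN_0+\sum_t\sum_iN_i^{(t)}e_i^{(t)}$.
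There are at most $2J/\eps$ rounds, so~\eqref{eq:round} and~\eqref{eq:e} give
\[
W\le nN_0+4Jm_\cH+\frac{JW}{2\eps^2N_0}+\frac{J\ln(4/\delta)}{4\eps^2}
\le nN_0+4Jm_\cH+\frac W4+\frac{JN_0}4.
\]
Rearranging and using $m_\cH\le nN_0$, we get
\begin{equation}\label{eq:W}
W\le\tfrac43\big(nN_0+4Jm_\cH+\tfrac14JN_0\big)\le7JnN_0<2^JN_0.
\end{equation}
The last step holds because $n\le2^{(J-7)/2}$ and $7J<2^{(J+7)/2}$.
So no source reaches level $J$, and the algorithm does not report failure.
It draws at most $2W$ points in pairs, and at most $N_0\sum_i(j_i+1)\le W$ validation points.
Since $J=O(\log2n)$, the first inequality in~\eqref{eq:W} gives the stated sample bound.

\emph{Accuracy.}
Each source visits at most $J$ levels.
At each level its counter stays below two, since $e_i^{(t)}\le1$.
Therefore $\frac1T\sum_te_i^{(t)}\le2J/T\le2\eps$.
By convexity of $r_i$, inequality~\eqref{eq:e}, and Event~1,
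\[
\OPT\le\max_ir_i(\bar\pi)\le\max_i\frac1T\sum_tr_i(\pi^{(t)})\le\bar v+13\eps\le\OPT+17\eps.
\]
This proves both accuracy claims.
\end{proof}

The theorem assumes nothing about the rate at which the Rademacher complexities decay, so it also covers nonparametric classes.

\section{Classification Games}

A \emph{classification game} is a map $F:\cH\times\cG\times\cX\to\{\pm1\}$, with one loss
$\ell_g(h,(x,y))=\one[F(h,g,x)\ne y]$ for each $g\in\cG$.
Here $F(h,g,x)$ is the prediction of model $h$ on input $x$ under the auditor's intervention $g$.
Collaborative learning is the case $|\cG|=1$.
A \emph{subproblem} restricts the learner to a nonempty set $\cH'\subseteq\cH$ and audits source $i$ with a nonempty set $\cG_i\subseteq\cG$.
Any characterization by dimensions has to refer to subproblems, since one dominant action can make a rich game trivial.

\subsection{Sample Complexity Upper Bound}

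Passing to a subproblem does not increase either dimension.
Theorem~\ref{thm:main} and~\eqref{eq:vc} therefore give the following bound.

\begin{corollary}\label{cor:vc}
In every subproblem of a classification game, one can find an $\eps$-optimal hypothesis and estimate $\OPT$ within $\eps$, with probability at least $1-\delta$, from
$O\big(\eps^{-2}(d_\cH\log(2n)+nd_\cL+n\log(2n/\delta))\big)$ samples.
\end{corollary}

An important case is robustness to a class $\cG$ of input transformations.

\begin{corollary}\label{cor:transform}
If $F(h,g,x)=h(g(x))$, then Corollary~\ref{cor:vc} holds with $\VC(\cH)$ in place of $d_\cH$ and with $d_\cL=\max_h\VC(h\circ\cG)$.
\end{corollary}
\begin{proof}
If $\cH$ shatters the pairs $(g_k,x_k)$, then the points $g_k(x_k)$ are distinct and are shattered by $\cH$.
The formula for $d_\cL$ is its definition.
\end{proof}

The uniform convergence bound of~\cite{MSA24}, which produces a deterministic predictor, depends on $\VC(\cH\circ\cG)$.
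That quantity is not bounded by any function of our two dimensions.
Indeed, the game of Proposition~\ref{prop:erm} has this form.
Take all labels to be $+1$, let $g_B(x)=(B,x)$, and let $h_A(B,x)=-1$ exactly when $A=B$ and $x\notin A$.

\subsection{Sample Complexity Lower Bound}

The following bounds hold in every classification game, and against adaptive sampling.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold for every classification game, every $n$, and every $\eps\in(0,c]$.
\begin{enumerate}
\item[\rm(i)] In some subproblem, finding an $\eps$-optimal hypothesis with probability $9/10$ requires $c\,d_\cH/\eps^2$ samples.
\item[\rm(ii)] If $\eps\le c/\log(2+d_\cL)$, then in some subproblem, estimating $\OPT$ within $\eps$ with probability $9/10$ requires $c\,n(1+d_\cL)/(\eps^2\log(2+d_\cL))$ samples.
\item[\rm(iii)] If $n=1$, $d_\cH+d_\cL\ge1$, and $\delta\le1/10$, then in some subproblem, finding an $\eps$-equilibrium with probability $1-\delta$ requires $c\,(d_\cH+d_\cL+\log(1/\delta))/\eps^2$ samples.
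\end{enumerate}
\end{theorem}

Part (iii) matches Theorem~\ref{thm:game} up to a constant.
Parts (i) and (ii) match Corollary~\ref{cor:vc} up to logarithms.

We prepare the proof with two lemmas.
A prior over data distributions induces a law on $M$ datapoints: draw one distribution, then sample it $M$ times.
Call two priors \emph{$M$-close} if these laws are within total variation distance $1/10$.
Given priors $\PP_0$ and $\PP_1$, the \emph{null} instance draws $D_1,\dots,D_n$ independently from $\PP_0$.
The \emph{$i$-th planted} instance is the same, except that it draws $D_i$ from $\PP_1$.

\begin{lemma}\label{lem:sum}
Let $\PP_0$ and $\PP_1$ be $M$-close.
No algorithm with at most $nM/10$ samples accepts the null instance with probability $9/10$ and rejects every planted instance with probability $9/10$.
\end{lemma}
\begin{proof}
In the null instance, some source $i$ is sampled at most $M/10$ times in expectation.
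It is therefore sampled more than $M$ times with probability at most $1/10$.
Couple the null instance with the $i$-th planted instance so that the algorithm's coins and the samples of all other sources agree, and the first $M$ samples of source $i$ agree with probability at least $9/10$.
The two runs give the same answer with probability at least $4/5$.
Their acceptance probabilities thus differ by at most $1/5$.
\end{proof}

For $\mu\in[-1,1]^d$, let $D_\mu$ draw $x$ uniformly from $d$ given points, together with a label satisfying $\E[y\mid x]=\mu_x$.
Put $a^+(\mu)=\frac1d\sum_x[\mu_x]_+$ and $a^-(\mu)=\frac1d\sum_x[-\mu_x]_+$.

\begin{lemma}\label{lem:moments}
There are constants $d_0,c_1>0$ such that the following holds for $d\ge d_0$ and $0<\gamma\le c_1/\log d$.
There exist a number $a$, a number $\beta=O(\gamma\log d)$ in $[4\gamma,1/4]$, and priors $\PP_0,\PP_1$ on $\{D_\mu:\mu\in[-\beta,\beta]^d\}$ with these properties.
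Under $\PP_0$, both $a^+(\mu)$ and $a^-(\mu)$ are always at most $a$.
Under $\PP_1$, both are always at least $a+\gamma$.
The priors are $M$-close for some $M=\Omega(d/(\gamma^2\log d))$.
\end{lemma}
\begin{proof}
We use the following result~\cite[Lemma~1]{CL11}, combined with Bernstein's estimate for polynomial approximation of $|t|$.
There is a constant $c_0\in(0,1]$ such that, for every even $K\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy $\E_{\nu_1}|t|-\E_{\nu_0}|t|\ge c_0/K$.

Let $K$ be the least even integer with $2^K\ge100d$, and put $\beta=4K\gamma/c_0$.
For small $c_1$, we have $\beta\le1/4$.
For $b\in\{0,1\}$, draw $t_x\sim\nu_b$ independently and set $\mu_x=\beta t_x$.
Both $a^+(\mu)$ and $a^-(\mu)$ have mean $a_b=\frac\beta2\E_{\nu_b}|t|$ and variance at most $\beta^2/d$.
Also, $a_1-a_0\ge2\gamma$.
For large $d_0$, Chebyshev's inequality shows that both lie within $\gamma/2$ of $a_b$ with probability at least $0.98$.
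Let $\PP_b$ be the prior conditioned on this event, and put $a=a_0+\gamma/2$.
The two conditionings add at most $0.04$ to the total variation distance, so it remains to compare the unconditioned priors.

Put $s=K/(4e\beta^2)\ge K$ and $M=\lfloor ds/6\rfloor$.
By a Chernoff bound, some point is drawn more than $s$ times with probability at most $d2^{-s}\le0.01$.
Condition on a feature sequence for which this does not happen.
The labels at distinct points are independent.
At a point drawn $q\le s$ times, their density with respect to the uniform measure on $\{\pm1\}^q$ is
\[
\E_{\nu_b}\prod_{k\le q}(1+\beta ty_k)=\sum_{U\subseteq[q]}\beta^{|U|}\,\E_{\nu_b}[t^{|U|}]\prod_{k\in U}y_k.
\]
By Parseval's identity, the squared $L_2$ distance between the two densities is at most
\[
4\sum_{k>K}\binom qk\beta^{2k}\le4\sum_{k>K}\Big(\frac{es\beta^2}k\Big)^k\le4\sum_{k>K}4^{-k}=\tfrac43\,4^{-K}.
\]
So each point contributes at most $2^{-K}$ to the total variation distance, and all points together contribute at most $0.01$.
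The total is at most $0.06$.
Finally, $M=\Omega(dK/\beta^2)=\Omega(d/(\gamma^2\log d))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $d=d_\cH\ge1$ shattered pairs $(g,x)$, involving $g_1,\dots,g_{n'}$ with $n'\le n$.
Draw a uniform sign $b_{g,x}$ for each pair.
For $i\le n'$, let $\cG_i=\{g_i\}$, and let $D_i$ be uniform on the points paired with $g_i$, with $\E[y\mid x]=8\eps\,b_{g_i,x}$.
The remaining sources are copies of the first.

By shattering, one hypothesis agrees with $b$ everywhere.
An $\eps$-optimal mixture therefore disagrees with $b$ on at most an expected $1/8$ fraction of each source's pairs.
Draw a hypothesis from the algorithm's output and read off its predictions $\hat b$.
Their expected Hamming distance from $b$ is at most $(1/8+1/10)d\le d/4$.
Fano's inequality in each coordinate and concavity of the binary entropy $H$ give $I(b;\hat b)\ge d(\ln2-H(1/4))\ge d/8$.
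On the other hand, each sample has KL divergence at most $64\eps^2$ from a sample with an unbiased label.
By the chain rule, $N$ adaptive samples give $I(b;\hat b)\le64\eps^2N$.
Hence $N\ge d/(512\eps^2)$.

(ii) Suppose that $d_\cL\ge d_0$.
Choose $h$ and $d_\cL$ points shattered by $\{F(h,g,\cdot):g\in\cG\}$.
Take $\cH'=\{h\}$ and $\cG_i=\cG$.
On $D_\mu$, the worst-case risk of $h$ is $\frac12+\frac12(a^+(\mu)+a^-(\mu))$.
Apply Lemma~\ref{lem:moments} with $\gamma=3\eps$.
Then $\OPT\le\frac12+a$ in the null instance, and $\OPT\ge\frac12+a+3\eps$ in every planted instance.
An estimate within $\eps$ distinguishes these cases, so Lemma~\ref{lem:sum} gives the bound.

If $d_\cL<d_0$, restrict to one hypothesis, one loss, and one point.
Let the error probability be $\frac12$ under $\PP_0$ and $\frac12+3\eps$ under $\PP_1$.
These priors are $\Omega(\eps^{-2})$-close by Pinsker's inequality, and Lemma~\ref{lem:sum} applies again.

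(iii) Each strategy in an $\eps$-equilibrium is $\eps$-optimal for its player.
Part (i) therefore gives $\Omega(d_\cH/\eps^2)$.
Exchanging the players and negating $F$ gives $\Omega(d_\cL/\eps^2)$.
Finally, apply the construction of (i) to a single shattered pair, for a player whose dimension is positive.
An $\eps$-optimal strategy then reveals the sign of a coin with mean $\pm8\eps$.
Determining this sign with error probability $\delta$ takes $\Omega(\eps^{-2}\log(1/\delta))$ tosses.
The largest of the three bounds is at least a third of their sum.
\end{proof}

Part (ii) concerns estimating the value.
For some loss classes, the same cost is needed merely to choose between two hypotheses, and no logarithm is lost.
In particular, the term $n\log|\cL|$ of~\cite{HJZ22} cannot be improved as a function of $|\cL|$.

\begin{proposition}\label{prop:parity}
For all $n,k\ge1$ and all $\eps$ below an absolute constant, there is a problem with $|\cH|=2$ and $|\cL|=2^k$ in which finding an $\eps$-optimal hypothesis with probability $9/10$ requires $\Omega(nk/\eps^2)$ samples.
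\end{proposition}
\begin{proof}
Let $\chi_w(x)=(-1)^{\langle w,x\rangle}$ for $w,x\in\mathbb F_2^k$.
Set $\ell_w(h_1,(x,y))=\one[y=\chi_w(x)]$ and $\ell_w(h_0,\cdot)=\frac12+3\eps$.
Under $\PP_0$, the pair $(x,y)$ is uniform.
Under $\PP_1$, draw $w$ uniformly, let $x$ be uniform, and let $\E[y\mid x]=12\eps\chi_w(x)$.
By orthogonality of the characters, the $\chi^2$ divergence between the laws of $M$ samples is $2^{-k}((1+144\eps^2)^M-1)$.
The priors are therefore $M$-close for some $M=\Omega(k/\eps^2)$.

A mixture with weight $p$ on $h_1$ has excess risk $3\eps(1-p)$ in the null instance and $3\eps p$ in a planted one.
So $\eps$-optimality forces $p\ge2/3$ in the first case and $p\le1/3$ in the second.
Apply Lemma~\ref{lem:sum}.
\end{proof}

\section{Minimax Regret}

The \emph{regret} of a classifier on a source is its error minus the least error of any $g\in\cH$ on that source.
Minimizing the largest regret keeps the noisiest source from dominating the objective~\cite{AZ22}.
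Up to an affine rescaling, this is multi-distribution learning with one loss for each competitor $g$.
The auditor is now as complex as the learner, and the benefit of on-demand sampling nearly disappears.

\begin{corollary}\label{cor:regret}
There is a constant $c>0$ such that the following holds.
Let $\cH$ be any binary class of VC dimension $d\ge d_0+1$, let $n\ge3$, and let $\eps\le c/\log^2d$.
Suppose an algorithm returns, with probability $9/10$, a randomized classifier whose largest regret is within $\eps$ of the best achievable in $\Delta(\cH)$.
Then it needs $\Omega(nd/(\eps^2\log d))$ samples, even if its output may be improper.
\end{corollary}

For comparison, $O(n(d+\log n)/\eps^2)$ nonadaptive samples suffice, by uniform convergence on each source.

\begin{proof}
Let $x_0,\dots,x_{d-1}$ be shattered.
Apply Lemma~\ref{lem:moments} to $x_1,\dots,x_{d-1}$ with $\gamma=13\eps$.
For small $c$, we have $\beta^2\le\eps\le\beta/2$.
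Given $D_{\mu_1},\dots,D_{\mu_{n-2}}$, build $n$ sources as follows.
Source $i\le n-2$ is an equal mixture of $D_{\mu_i}$ and the point $x_0$ with mean label $\beta$.
Source $n-1$ is the point $x_0$ with mean label $-\beta/2$.
Source $n$ is uniform on $x_1,\dots,x_{d-1}$ with label $+1$.

Suppose a classifier predicts $+1$ at $x_0$ with probability $p$ and has error $\rho$ on source $n$.
Its regrets on the three kinds of source are
\[
\tfrac12\big(a^-(\mu_i)+\theta_i+\beta(1-p)\big),\qquad\tfrac12\beta p,\qquad\rho,
\]
where $|\theta_i|\le\beta\rho$.
Put $u=\max_ia^-(\mu_i)\le\beta$.
The choice $\rho=0$ and $p=(u+\beta)/(2\beta)$ is available in $\Delta(\cH)$, and its largest regret is $(u+\beta)/4$.
An $\eps$-optimal classifier therefore has $\rho\le\beta$, and hence
\[
\tfrac12(u+\beta)-2\eps-\beta^2\ \le\ \beta p\ \le\ \tfrac12(u+\beta)+2\eps.
\]
Thus $\beta(2p-1)$ estimates $u$ within $6\eps$.
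This distinguishes $u\le a$ from $u\ge a+13\eps$.
Lemma~\ref{lem:sum}, applied to the $n-2$ unknown distributions, gives the bound.
\end{proof}

\section{Extension to Games with Discontinuous Payoffs}

In games of timing, and in games between two threshold rules, each player chooses a real number and the payoff may jump.
Such games can defeat both standard methods at once.
Thresholds on a grid of $Q$ points have Littlestone dimension $\Theta(\log Q)$, so online bounds deteriorate as the grid is refined.
The game of Proposition~\ref{prop:erm}, with its actions listed in any order, has at most two jumps in each variable, so the empirical game can fail as well.

\begin{corollary}\label{cor:bv}
Let $n=1$, and let both action sets be finite subsets of $\mathbb R$.
Suppose that for every datapoint and every action of either player, the payoff has total variation at most $V$ as a function of the other player's action.
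Then $O(\eps^{-2}(V^2+\log(2/\delta)))$ samples suffice to find an $\eps$-equilibrium with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Up to an additive constant, a function of variation at most $V$ is $V$ times a convex combination of zero and signed thresholds $a\mapsto\pm\one[a\ge s]$.
Additive constants do not affect an expected Rademacher maximum.
That expectation is also convex in each of the $M$ payoff functions, so it suffices to bound it when each function is zero or $V$ times a signed threshold.
After the thresholds are sorted, it is at most $V$ times the expected maximum of a simple random walk of length $M$.
By Doob's inequality, this is at most $2V\sqrt M$.
Hence $m_\cH(\eps)$ and $m_\cL(\eps)$ are at most $1+4V^2/\eps^2$, and Theorem~\ref{thm:game} applies.
\end{proof}

\section{Conclusions}

The additivity found by Haghtalab, Jordan, and Zhao does not depend on online learning.
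The sample complexity of a stochastic zero-sum game is governed by what each player needs against a fixed opponent, even when the empirical game is misleading.
With many sources, on-demand sampling shares the learner's cost among them, whereas the auditor's cost must be paid at each one.

The results have three limits.
For $n>1$, our upper and lower bounds differ by logarithmic factors.
Algorithm~\ref{alg:split} averages over exponentially many splits, and we make no claim of computational efficiency.
Finally, we assume uniform convergence against a fixed opponent, so the results do not subsume the dimension-free bounds of~\cite{HJZ22} for general convex losses.

\begin{thebibliography}{99}\small

\bibitem{AZ22} A.~Agarwal and T.~Zhang. Minimax regret optimization for robust machine learning under distribution shift. \emph{COLT}, 2022.

\bibitem{AHZ23} P.~Awasthi, N.~Haghtalab, and E.~Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. \emph{COLT}, 2023.

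\bibitem{BGM23} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. \emph{COLT}, 2023.

\bibitem{BHPQ17} A.~Blum, N.~Haghtalab, A.~D. Procaccia, and M.~Qiao. Collaborative PAC learning. \emph{NeurIPS}, 2017.

\bibitem{BKL99} A.~Blum, A.~Kalai, and J.~Langford. Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. \emph{COLT}, 1999.

\bibitem{Bre96} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.

\bibitem{BY02} P.~B\"uhlmann and B.~Yu. Analyzing bagging. \emph{Annals of Statistics}, 30, 2002.

\bibitem{CL11} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.

\bibitem{CZZ18} J.~Chen, Q.~Zhang, and Y.~Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. \emph{NeurIPS}, 2018.

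\bibitem{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{DFHPRR15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.

\bibitem{HJZ22} N.~Haghtalab, M.~I. Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. \emph{NeurIPS}, 2022. Revised version at arXiv:2210.12529.

\bibitem{HJZ23} N.~Haghtalab, M.~I. Jordan, and E.~Zhao. A unifying perspective on multi-calibration: Game dynamics for multi-objective learning. \emph{NeurIPS}, 2023.

\bibitem{HSJ26} R.~Hanashiro, A.~Shetty, and P.~Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

\bibitem{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

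\bibitem{MSA24} O.~Montasser, H.~Shao, and E.~Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. \emph{NeurIPS}, 2024.

\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 2009.

\bibitem{NZ18} H.~L. Nguyen and L.~Zakynthinou. Improved algorithms for collaborative PAC learning. \emph{NeurIPS}, 2018.

\bibitem{Peng24} B.~Peng. The sample complexity of multi-distribution learning. \emph{COLT}, 2024. arXiv:2312.04027.

\bibitem{ZHWZ21} J.~Zhang, M.~Hong, M.~Wang, and S.~Zhang. Generalization bounds for stochastic saddle point problems. \emph{AISTATS}, 2021.

\bibitem{ZZCDL24} Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee. Optimal multi-distribution learning. \emph{COLT}, 2024. Revised version at arXiv:2312.05134.

\end{thebibliography}
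\end{document}
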